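# Complexity Analysis of Local Task Representations for Q-Learning in Invertible State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the choice of rewards alone can reduce the complexity of real-time Q-learning. We study greedy, undiscounted Q-learning in deterministic, 1-step invertible state spaces with n states. There, the uniform action penalty of Koenig and Simmons needs Θ(n³) steps to reach a goal in the worst case. We let the penalty of an action depend on n and on information at its two ends.

If the penalties are drawn at random once, O(n² log n) expected steps suffice. This is within a logarithmic factor of the best possible for uninformed algorithms that must execute an action to learn its effect. If the penalties are a suitable fixed function of the two degrees, O(n^{φ²}) steps suffice, where φ² = 2.618… is the square of the golden ratio.

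Both bounds hold against an adversary that breaks ties, chooses consistent initial values, and inflates each penalty by at most a known constant factor. Against this adversary, with a factor of 300 or more, every function of the degrees needs Ω(n^{φ²}) steps. With zero initial values and one additional table, both upper bounds extend to finding shortest paths from all states.

## Introduction

Suppose that an agent must find a goal in an unknown state space, and that it always executes the action with the best Q-value. Its designer still chooses the rewards. [Koenig and Simmons, 1993] showed that this choice matters: penalizing every action by the same amount reduces the complexity from exponential to O(n³) if there are no duplicate actions.

In general state spaces, their bound is optimal among algorithms that must try an action to learn its effect. They observed that it is not optimal if every action can be undone in one step, since other algorithms then do better [Deng and Papadimitriou, 1990]. Q-learning with uniform penalties remains cubic in such spaces (see [Koenig and Simmons, 1996] and the remark after Lemma 5). We ask whether a second change of task representation can close this gap.

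The closest earlier work concerns random walks, which are also cubic on undirected graphs. [Ikeda et al., 2009] reduced their cover time to O(n² log n) with edge weights that depend only on the degrees of the two ends. [Abdullah et al., 2015] proposed using the smaller degree, and [David and Feige, 2016] proved that this rule achieves O(n²). We borrow their notion of locality. Their analyses rest on reversible Markov chains and do not apply to Q-learning, for which we know of no earlier subcubic local representation.

We use the following notation. A 1-step invertible state space is a connected undirected graph on n ≥ 2 states without parallel edges. An edge provides the actions (s,s′) and (s′,s), and a loop provides one identity action. The degree deg(s) is the number of actions of s, and gd(s) is the smallest number of steps from s to a goal. We write ψ = (√5 − 1)/2, so that ψ² = 1 − ψ and φ² = 2 + ψ.

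Theorem 1 gives the randomized O(n² log n) bound and Theorem 2 the deterministic O(n^{2+ψ}) bound. Theorem 3 shows that the latter is tight when ties, consistent initial values, and inflation of penalties by a factor of up to 300 are adversarial. Theorem 4 extends the upper bounds to optimal policies.

## Q-Learning

We reverse signs, so that q(s,s′) is the negated Q-value of an action and v(s) = min_{s′} q(s,s′). Every action has a *nominal penalty* c(s,s′) > 0. The smallest nominal penalty of a path from s to s′ is dist(s,s′).

Fix a constant *tolerance* κ ≥ 1. Each execution of an action is *charged* an amount between c and κc. Constants in our bounds may depend on κ.

> 1. Let s be the current state. If s is a goal, stop.
> 2. Execute an action (s,s′) with q(s,s′) = v(s), and observe the charge ĉ.
> 3. Set q(s,s′) := max(q(s,s′), ĉ + v(s′)), and go to 1.

*Figure 1: Greedy Q-learning*

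**Definition 1** *Values are* consistent *if 0 ≤ q(s,s′) ≤ κc(s,s′) + v(s′) for all actions, and the actions of goal states have value zero. A* run *is an execution of Figure 1 with any start state, consistent initial values, tie-breaking, and permitted charges.*

Zero values are consistent. If κ = 1, the maximum in line 3 is redundant, and Figure 1 is ordinary Q-learning with learning rate one. The form with the maximum corresponds to footnote 3 of [Koenig and Simmons, 1993].

Values never decrease, so they remain consistent. Summing along a path gives, at all times,

v(s) − v(s′) ≤ κ·dist(s,s′).  (1)

## Task Representation

A representation is **degree-based** if c(s,s′) = f(deg(s), deg(s′)) for a positive function f, which may depend on n and κ. We consider one randomized representation and one degree-based representation. Neither depends on where the goals are.

For the **sampled representation**, give every state s and every edge {s,s′} an independent label, λ_s or λ_{ss′}, uniform in [0,1]. Let Λ = 3 ln n and w(s,s′) = min(deg(s), deg(s′)). An edge and its actions are *cheap* if

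λ_{s′} ≤ Λ/deg(s), or λ_s ≤ Λ/deg(s′), or λ_{ss′} ≤ Λ/w(s,s′).

Cheap actions have nominal penalty 1, and all others have nominal penalty w.

The second representation uses two sequences, defined for a parameter N > 1 and j ≥ 0 by

log_N θ_j = 1 − ψ^{2j} and log_N ω_j = −ψ + ψ^{2j+1}.

Since ψ² = 1 − ψ, they satisfy

θ_0 = ω_0 = 1,  ω_{j+1} = ω_j θ_{j+1}/N,  θ_{j+1}/(ω_j θ_j) = N^ψ.  (2)

For the **toll representation**, take N = 36κn, k_j = 2^j θ_j and μ_j = 2^{j(j+1)/2} ω_j. Then μ_{j+1} = μ_j k_{j+1}/N. A state has *class* j if k_j ≤ deg(s) < k_{j+1}. An action within class j has nominal penalty μ_j k_j. An action between class j and a higher class, in either direction, has nominal penalty μ_j k_{j+1} = Nμ_{j+1}.

The μ_j decrease as long as k_j ≤ n. This gives two properties.

- **(T1)** If both ends of an action have class at least j, then c(s,s′) ≤ μ_j·max(deg(s), deg(s′)).
- **(T2)** If exactly one end has class at least j, then c(s,s′) ≥ Nμ_j.

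Both representations are symmetric and satisfy c(s,s′) ≤ max(deg(s), deg(s′)).

## Complexity of Reaching a Goal State

Consider T steps of a run, through the states s_0, …, s_T. Let v^t denote the values after t steps. For the step from s_t to s_{t+1}, let c_t be its nominal penalty, Δ_t the increase in the value of the executed action, and

g_t = v^{t+1}(s_{t+1}) − v^t(s_t)

its *climb*. The next lemma adapts the invariant of Koenig and Simmons to a subset of the steps.

**Lemma 1** *Every step satisfies c_t + g_t ≤ 2Δ_t. If all values stay at most H, and I is a set of steps whose actions lie in a set B, then*

Σ_{t∈I} c_t ≤ 2|B|H + H + Σ_{t∉I} g_t.

*Proof.* We have Δ_t ≥ 0. If s_{t+1} ≠ s_t, the step leaves v(s_{t+1}) unchanged, so Δ_t ≥ c_t + g_t. For an identity action, Δ_t ≥ c_t and Δ_t ≥ g_t. This proves the first claim. Now sum over I. The increases of any one action total at most H, and the climbs of all steps telescope to at least −H. ∎

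In particular, every run reaches a goal, since consistency bounds the values. We also need a standard fact.

**Lemma 2** *On a path with the fewest edges between its ends, the degrees sum to at most 3n.*

*Proof.* If a state were a successor of four states of the path, the path could be shortened. ∎

Under either of our representations, such a path has nominal penalty at most 6n. By (1), all values are then at most 7κn.

For later use we set **H = 19κn**. The next two subsections bound the length of any run whose values stay at most H. They make no other use of goals.

### Using Random Penalties

Large penalties make the values in a dense region rise quickly. The danger is that the agent climbs on an expensive action and then descends along many cheap ones. Sampling prevents this by placing the two ends of most actions close together.

Let r = ⌈log₂ n⌉. Summing over all actions gives

Σ 1/w(s,s′) ≤ Σ (1/deg(s) + 1/deg(s′)) = 2n.  (3)

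**Lemma 3** *Under the sampled representation, the expected number of actions (s,s′) with dist(s,s′) > 6r is O(n log n).*

The proof combines random cluster centers, as in [Baswana and Sen, 2007], with the greedy spanner of [Althöfer et al., 1993] and the sampling argument of [Karger et al., 1995]. [Holm et al., 2019] prove a related statement for connectivity.

*Proof.* With probability at least 1 − n·exp(−Λ) = 1 − n⁻², every state s has a successor z(s) whose label is at most Λ/deg(s). The opposite event adds at most 1 to the expectation. Fix state labels for which all z(s) exist. Each edge {s, z(s)} is cheap.

The actions to be counted have s ≠ s′ and w > 6r > Λ. Fix a power of two k with 2k > Λ. Let C_k be the set of states whose label is at most Λ/k, and start with the edgeless graph Γ on C_k.

Process the non-loop edges with k ≤ w < 2k in a fixed order. Call {s,s′} *far* if z(s) and z(s′) currently have distance at least 2r in Γ. If it is far and λ_{ss′} ≤ Λ/(2k), add the edge {z(s), z(s′)} to Γ.

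The graph Γ has no cycle of length at most 2r. A subgraph of minimum degree three would therefore have more than 2^r ≥ n vertices. Hence every subgraph has a vertex of degree at most two, and Γ has at most 2|C_k| edges.

Whether an edge is far does not depend on its own label, so each far edge causes an addition with probability Λ/(2k). The expected number of far edges is thus at most 4k|C_k|/Λ. Averaged over the state labels, this is at most 4n.

Every edge of Γ stands for at most three cheap edges. An edge that is not far therefore has dist(s,s′) ≤ 2 + 3(2r − 1) < 6r. Summing over the at most r + 1 choices of k finishes the proof. ∎

**Theorem 1** *In every 1-step invertible state space, the longest run under the sampled representation has expected length O(n² log n). The expectation is over the labels only.*

*Proof.* Call an action *covered* if s ≠ s′, dist(s,s′) ≤ 6r and c(s,s′) ≥ 12κr. A covered action has c = w. By (1), each of its executions has |g_t| ≤ 6κr ≤ w/2, and so Δ_t ≥ w/4 by Lemma 1. It is therefore executed at most 4H/w times. By (3), at most 8nH steps execute covered actions.

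Let B be the set of uncovered actions. It consists of:

- at most n identity actions;
- the cheap actions, at most 6Λn in expectation by (3);
- the actions with w < 12κr, at most 24κrn by (3);
- the actions counted in Lemma 3.

Hence E|B| = O(n log n). Every nominal penalty is at least 1, so Lemma 1 bounds the number of uncovered steps by

2|B|H + H + 6κr·8nH.

This bound depends only on the labels, and its expectation is O(n² log n). ∎

A standard example shows that at most the logarithm can be saved. Take the complete graph on n − 1 states and subdivide a uniformly random edge by the goal. This changes no other degree. An uninformed algorithm that observes successors and penalties only by executing actions finds this edge within t steps with probability at most 2t/((n−1)(n−2)). It therefore needs Ω(n²) expected steps.

### Using Deterministic Penalties

The toll representation lets the agent climb within a dense region. However, the toll for entering the region exceeds the height that can be gained there.

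**Lemma 4** *Under the toll representation, for every j ≥ 1, the steps with an end of class less than j have total nominal penalty O(n k_j H).*

*Proof.* Call a state *high* if its class is at least j, and *low* otherwise. If no state is high, there are at most nk_j actions, and Lemma 1 applies directly. Otherwise let τ = Nμ_j = μ_{j−1}k_j ≤ k_j.

*Finding the dense regions.* Delete the low states. Then repeatedly delete any state that has fewer than a third of its successors left. Let D be the total degree of the deleted high states.

Count the pairs that consist of a deleted high state and a successor deleted before it. There are at least 2D/3 such pairs. Counting by the earlier state shows that there are at most nk_j + D/3. Thus D ≤ 3nk_j, and the set B of actions with a deleted end has size at most 8nk_j.

Let C be a component of the remaining graph. Its states retain at least a third of their degrees. By Lemma 2 applied to C, any two of its states are joined by a path whose original degrees sum to at most 9|C|. By (T1) and (1), their values differ at any time by at most

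18κμ_j|C| = τ|C|/(2n).

*Accounting for the climbs.* A *visit* is a maximal time interval spent in high states. Within a visit, take the first time t at which the agent is in some component C, and the last time t′ of the visit at which it is in C. Mark the steps between t and t′. Repeat with the part of the visit after t′.

Each component is chosen at most once per visit. Every unmarked step executes an action of B, and every step with a low end is unmarked.

The climbs between t and t′ sum to at most

[v^{t′}(s_t) − v^t(s_t)] + τ|C|/(2n).

The marked intervals are disjoint, so the bracketed terms total at most nH over the run. The other terms total at most τ/2 per visit.

Let Π be the nominal penalty of all unmarked steps. By (T2), there are at most 1 + Π/τ visits. Lemma 1 now gives

Π ≤ 16nk_jH + H + nH + (τ + Π)/2,

so Π = O(nk_jH). ∎

**Theorem 2** *In every 1-step invertible state space, every run under the toll representation has O(n^{2+ψ}) steps.*

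*Proof.* A step whose lower end has class j has nominal penalty at least μ_j k_j. By Lemma 4 and (2), the number of such steps is

O(nH·k_{j+1}/(μ_j k_j)) = O(nH·N^ψ·2^{−j(j+1)/2}).

Summing over j gives O(n^{2+ψ}). ∎

### Limits of Deterministic Penalties

**Theorem 3** *Let κ ≥ 300. For every degree-based representation, there is a 1-step invertible state space with n states that has a run of Ω(n^{2+ψ}) steps. The implied constant is absolute. The run uses adversarial ties, charges, and consistent initial values.*

It suffices to treat κ = 300 and large n. The function f need not be symmetric. Throughout this subsection, N = n/10⁵. Scale f so that the maximum of f(x,y)/max(x,y) over 3 ≤ x, y ≤ 2N equals 1.

The state space has two parts. A *delay line* keeps the agent from the goal until the values have risen by Ω(n). A *pump* makes this rise take many steps.

**The delay line.** Choose 3 ≤ x, y ≤ 2N with f(y,x) = max(x,y), and call this number b. Then f(x,y) ≤ b ≤ 2N. Let R = ⌊n/(10b)⌋.

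Take layers V_l for |l| ≤ R + 1, and join consecutive layers completely. Let V_0 = {z}, |V_1| = 1 and |V_{−1}| = x − 2. The other sizes follow from requiring |V_{l−1}| + |V_{l+1}| to be x for even l ≠ 0 and y for odd l. All sizes lie between 1 and b, so there are at most n/4 states.

One further edge, the *bridge*, joins z to a state z′ in the rest of the state space, with 3 ≤ deg(z′) ≤ 2N. For |l| ≤ R, the states of even layers now have degree x, and those of odd layers have degree y. The start is in V_{−R−1} and the goal is in V_{R+1}. All actions of states in the line have initial value zero.

**Lemma 5** *Whatever happens beyond the bridge, ties and charges in the line can be chosen so that v(z′) ≥ n/30 before the goal is reached.*

*Proof.* Let W_i be the union of the layers with |l| ≤ R − i. Let u_i(s) be the nominal penalty of an i-step walk from s whose degrees alternate between x and y. Thus u_0 = 0, and u_{i+1}(s) = c(s,s′) + u_i(s′) for actions within W_0.

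We play rounds i = 0, …, R − 1. At the start of round i, the agent is in a negative layer outside W_i. Moreover, every action of a state s ∈ W_i, other than the bridge, has value u_i(s).

Charge nominal penalties until the agent enters W_i, as it must to reach the goal. From the state of entry, break ties along an Euler tour of all actions within W_i. If the bridge has a smaller value than the next action of the tour, the agent crosses it at nominal charge, and the tour resumes when the agent returns.

Whenever the tour arrives at a state s′ ≠ z, we have v(s′) = u_i(s′). Indeed, either s′ has an unused action of the tour, or the tour has ended and s′ has an unused action that leaves W_i. The nominal charge then gives the executed action (s,s′) the value u_{i+1}(s).

On arrival at z, the previous round ensures u_{i−1}(z) ≤ v(z) ≤ u_i(z), where u_{−1} = 0. We charge b + u_i(z) − v(z), which lies in [b, 2b]. This also produces the value u_{i+1}(s). Hence the tour is greedy and establishes the conditions for the next round.

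After the last round, v(z) ≥ u_{R−1}(z) ≥ (R − 2)b/2 ≥ n/20 − 3N. Since c(z,z′) ≤ 2N, inequality (1) gives v(z′) ≥ n/20 − 603N ≥ n/30. ∎

*Remark.* The same tours recover the cubic bound for exact unit penalties and zero initial values. Attach two long paths to a clique of n/2 states, with the start and the goal at their ends. Let W_i be the clique together with the first R − i states of each path, where R is about n/4. Each round then takes Ω(n²) steps.

**The pump.** Call the powers of two in [4, N] *scales*. For a scale K, let

F(K) = max{f(x,y) : x, y ∈ {K, 2K}} and ρ(K) = F(K)/(2K) ≤ 1.

**Lemma 6** *Let k ≤ K be scales with K ≥ 1024, and let h ≥ 0 be an integer. Suppose that hk ≤ n/10, h ≤ K²/100, and*

hF(k) + 2 Σ_{k≤K′<K} F(K′) ≤ nρ(K)/20,  (4)

*where the sum is over scales. Then some 1-step invertible state space with n states has a run of Ω(nK(h + n/K)/ρ(K)) steps.*

*Proof.* Let x, y ∈ {K, 2K} now denote degrees with f(x,y) = F(K). Put L = ⌊n/(20K)⌋ and m = K²/16. The right side of (4) is at most L·F(K). In this proof we measure penalties and values in units of F(K).

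*The state space.* For i = 1, …, L, stage i consists of two cliques Y_i and X_i of K/4 states each, joined completely. The m actions from Y_i to X_i are *forward actions*, and their inverses are *back actions*. For i < L, one edge joins X_i to Y_{i+1}.

A *return path* leads from X_L to Y_1. Its first inner state has degree y and forms the set Y_{L+1}. The next degrees are K, K/2, …, k. They are followed by h more states of degree k, and then by the degrees 2k, …, K. The last part is empty if k = K.

The inner states of the path get these degrees through pendant leaves. Each clique gets its own set of at most 2K extra states, joined to it so that the states of X_i have degree x and those of Y_i have degree y. The bridge ends at a state z′ ∈ Y_1 and counts toward its degree. This uses fewer than n states, and we attach the remainder to the goal.

The action from X_i to Y_{i+1} is *valve i*, for 1 ≤ i ≤ L. Valves and back actions have nominal penalty 1. Forward actions and actions within cliques have nominal penalty at most 1. By (4), the return path from Y_{L+1} to Y_1 has nominal penalty p ≤ L + 2. Let σ = p/L ≤ 3.

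Contracting each clique and each inner path state, together with everything attached to it, gives a cycle. Let J be the largest net number of full forward turns that the agent has made around this cycle so far. *Lap j* is the time during which J = j. Every completed lap crosses every link of the cycle forward at least once.

Put δ = 40/m < 1/10 and

ξ_i(j) = 20 + (i − 1)σ + jδ for 1 ≤ i ≤ L + 1.

*Initial values.* Assign the height ξ_i(0) to X_i and the height ξ_i(0) − 20 to Y_i. The height of an inner path state is its remaining nominal penalty to Y_1 along the path. The two rules agree on Y_{L+1}. Extra states and leaves inherit the height of their neighbors. The delay line and the states attached to the goal have height zero.

Every action starts at the height of its state, with one exception. The back actions of stage i start at the m values ξ_i(0) + 4δl, for 0 ≤ l < m.

These values are consistent. Except for valves and back actions, all actions of the pump even satisfy q(s,s′) ≤ c(s,s′) + v(s′). We always charge these actions nominally, so this stronger inequality persists. In particular, v varies by at most 1 within a clique.

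*Charges.* We charge valve i so that its value becomes ξ_i(J). We charge a back action so that its value grows by exactly 160 = 4δm. Ties in the pump are arbitrary.

We show by induction over time that these charges are permitted. Assume that they have been permitted so far, and abbreviate ξ_i(J) to ξ_i. We claim that

ξ_i − 2 ≤ v ≤ ξ_i + 1 on X_i, for i ≤ L,  (5)

ξ_i − 100 ≤ v ≤ ξ_i − 17 on Y_i, for i ≤ L + 1.  (6)

*Proof of (5).* Valve i has value at most ξ_i, which gives the upper bound. If J < 2, the initial values give the lower bound. Otherwise the valve received the value ξ_i − 2δ in lap J − 2 and was selected greedily in lap J − 1. Its state therefore has v ≥ ξ_i − 2δ, and the rest of the clique is at most 1 lower.

*Lower bound in (6), for i ≤ L.* If J ≤ m, the initial values give v ≥ ξ_i − 60. Otherwise some forward action of stage i was executed twice during the last m + 1 completed laps. By (5), the first execution made its value at least ξ_i(J − m − 1) − 2. The second execution was greedy, so v ≥ ξ_i − 44 on Y_i. In both cases v ≥ ξ_i − 60.

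*Upper bound in (6), for i ≤ L.* Let j = max(0, J − m/2). At the start of lap j, every forward action of stage i had value at most ξ_i − 18. This follows from the initial values if j = 0, and from (5) otherwise.

Since then, by (5), back actions of this stage have been executed only at values in an interval of length 23. These values are distinct members of an arithmetic progression with difference 160/m. So there were at most 23m/160 + 1 such executions.

Over the same time, forward executions exceed back executions by at most J − j + 1 ≤ m/2 + 1. There were therefore fewer than m forward executions. Some forward action still has its old value, and hence v ≤ ξ_i − 17 on Y_i.

*The case i = L + 1 of (6).* The upper bound follows from that on Y_1, because ξ_{L+1} = ξ_1 + p. If J < m, the initial values give the lower bound.

Otherwise v ≥ ξ_1(J − m) − 60 = ξ_1 − 100 has held on Y_1 for the last m completed laps. Consider an action (s,s′) along the return path. If v(s′) ≥ a at the start of a lap, then q(s,s′) ≥ a + c(s,s′) after that lap. After one more lap, the action has been selected greedily, so v(s) ≥ a + c(s,s′). The path has at most h + 2 log₂ K + 2 ≤ m/2 inner states. Hence v ≥ ξ_1 − 100 + p on Y_{L+1}, as claimed.

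By (5) and (6), a valve requires a charge in [14, 100], and a back action requires one in [175, 261]. Both ranges lie in [1, 300], which completes the induction.

*Length of the run.* By Lemma 5 and (6), the run reaches a time at which

20 + 40J/m ≥ n/(30F(K)).

Since F(K) ≤ 2N, it follows that J = Ω(mn/F(K)) = Ω(nK/ρ(K)). Every completed lap has at least h + L steps. ∎

*Proof of Theorem 3.* Use the sequences θ_j and ω_j with the present N. Let K_0 = 4, and for j ≥ 1 let K_j be the largest scale not exceeding θ_j. Consider the statements

S_j: ρ(K) ≤ ω_j for every scale K ≥ K_j.

The statement S_0 holds. If all S_j hold, the largest scale K satisfies ρ(K) ≤ lim ω_j = N^{−ψ}. Lemma 6 with k = K and h = 0 then gives Ω(n²N^ψ) steps.

Otherwise, choose j such that S_j holds and S_{j+1} fails. Let K maximize ρ among the scales that are at least K_{j+1}, and write ρ = ρ(K). Then ω_{j+1} < ρ ≤ ω_j. Take

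k = K_j and h = ⌊min(nρ/(100kω_j), K²/100)⌋.

We have hk ≤ n/100 and hF(k) ≤ 2hkω_j ≤ nρ/50. Splitting the sum in (4) at K_{j+1} and using (2) gives

2 Σ F(K′) ≤ 4ω_j K_{j+1} + 4ρK ≤ 4Nω_{j+1} + 4ρN ≤ 8ρN.

Thus (4) holds. Also K ≥ N^ψ/2 ≥ 1024. Since h + n/K ≥ h + 1 and ρ ≤ 1, Lemma 6 yields

Ω(min(n²K/(kω_j), nK³))

steps. We have K ≥ θ_{j+1}/2 and k ≤ 4θ_j, so the first term is at least n²N^ψ/8 by (2). The second term is Ω(n^{1+3ψ}), and 1 + 3ψ > 2 + ψ. ∎

Lemma 6 also shows that the rule that works for random walks fails against this adversary. For f(x,y) = min(x,y), we have ρ(K) = 1 at every scale. Taking the largest scale K, with k = 4 and h = ⌊n/400⌋, gives Ω(n³) steps. The sampled representation differs from this rule on only O(n log n) actions in expectation.

## Determining Optimal Policies

Our penalties do not rank states by goal distance, so the values q need not describe shortest paths. A second table recovers these paths without influencing the agent's moves. Like the bi-directional algorithm of Koenig and Simmons, the method in Figure 2 uses n to decide when to stop.

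> Initially q = 0 everywhere. Also, est(s) = 0 at goals and est(s) = ∞ elsewhere.
>
> 1. Let s be the current state. If v(s) > 12κn, stop.
> 2. Select and execute an action (s,s′), and update q as in Figure 1, even if s is a goal.
> 3. If 1 + est(s′) < est(s), set est(s) := 1 + est(s′) and record this action at s.
> 4. Go to 1.

*Figure 2: Finding shortest paths from all states*

**Theorem 4** *In every 1-step invertible state space, under either the sampled or the toll representation, the algorithm in Figure 2 stops with est = gd, and its recorded actions form an optimal policy. It takes O(n² log n) expected steps under the former and O(n^{2+ψ}) steps under the latter.*

*Proof.* Before each step, the current state has v ≤ 12κn. By (1), all states then have v ≤ 18κn, so no value q ever exceeds H = 19κn. The step bounds follow from the proofs of Theorems 1 and 2.

Clearly est ≥ gd at all times. For every non-goal state s, fix a successor π(s) with gd(π(s)) = gd(s) − 1. Let len(s) be the nominal penalty of following π to a goal. By Lemma 2, len(s) ≤ 6n.

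We claim that q(s,π(s)) ≤ κ·len(s) as long as est(s) > gd(s), and use induction on gd(s). If est(s) > gd(s), every earlier execution of (s,π(s)) took place while est(π(s)) > gd(π(s)). At those times π(s) was not a goal, and v(π(s)) ≤ κ·len(π(s)) by induction. The claim follows from the update rule and the zero initial value.

When the algorithm stops, (1) gives v(s) > 6κn for every state. The claim then forces est = gd. Each recorded action consequently decreases the goal distance by one. ∎

## Conclusion

In 1-step invertible state spaces, the cubic complexity of Q-learning is due to the uniform penalty. Local random penalties remove all but a logarithmic factor of the gap to the best uninformed algorithms. Penalties computed from degrees remove part of the gap. Against the adversary of Theorem 3, they can remove no more. Figure 3 collects the bounds.

| Representation | Upper bound | Lower bound |
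|---|---|---|
| uniform penalty (previously known) | O(n³) | Ω(n³) |
| best degree-based | O(n^{2.618…}) | Ω(n^{2.618…}), for κ ≥ 300 and adversarial consistent initial values |
| sampled | O(n² log n), expected | Ω(n²) |

*Figure 3: Worst-case steps to reach a goal in 1-step invertible state spaces*

The upper bounds include the case of exact penalties and zero initial values. Theorem 3 does not cover that case, and there we know only that the best degree-based exponent lies between 2 and φ². We also do not know whether the logarithm in Theorem 1 is necessary.
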